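# The Critical Step Size of an Over-Relaxed Gradient Method with Two Projections and of Its Viscosity Version in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection method of Iiduka, Takahashi, and Toyoda with a negative weight $\gamma\in(-1,0)$, together with its viscosity version. For gradients of convex functions on the whole space with $1$-Lipschitz gradient, and for constant or slowly varying parameters, we determine the critical step size. It equals $2/(1-\gamma)$ if $1-\gamma$ is at most the golden ratio, and $2-2(1+\sqrt{1+\gamma})^{-2}$ otherwise. Below this value, whenever a solution exists, the method converges weakly and its viscosity version converges strongly. Above it, both can cycle for a convex quadratic on a polytope with four vertices in $\mathbb R^3$. For general $1$-inverse-strongly monotone mappings, the same value is critical when $\gamma\ge-1/2$ or $\gamma\le-0.9975$, but not for all $\gamma$ in between. Convergence at the critical step itself is not treated.

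## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $N_C(x)$ is the normal cone at $x$. For $B:C\to H$, we write $\mathrm{VI}(C,B)$ for the set of $x\in C$ satisfying
$$\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Let $\xi>0$. We consider two classes of mappings.

(d1) $B$ is *$\xi$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y\in C$.

(d2) $B$ is *of gradient type* if $B=\nabla\psi$ on $C$, where $\psi:H\to\mathbb R$ is convex and $\nabla\psi$ is $1/\xi$-Lipschitz. Such a mapping satisfies (d1).

To solve (1.1) under (d1), Iiduka et al. [1] proposed the scheme
$$x_{n+1}=P_C\big(\gamma_nx_n+(1-\gamma_n)P_C(x_n-\alpha_nBx_n)\big),\quad x_0\in C,\tag{1.2}$$
with $\gamma_n\in(-1,1)$. A negative weight extrapolates beyond the projected point, and the second projection restores feasibility. For constant $\gamma<0$ and $\alpha$, their theorem, also stated in [2], gives weak convergence when
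$$0<\alpha<2(1+\gamma)\xi.\tag{1.3}$$

Without the second projection, (1.2) is the relaxed forward-backward method, whose standard range is again (1.3); see Combettes and Yamada [3]. Condat et al. [4] proved that, for quadratic $\psi$, that method converges for all $\gamma\in(-1,1)$ when $\alpha\le\xi$. We know of no published enlargement of (1.3) for (1.2) itself.

Chantarangsi et al. [5] combined a projection step and two equilibrium steps with the viscosity method of Marino and Xu [6], using weights $\gamma_n\in(0,1)$ and slowly varying step sizes. In [5, (1.14)] they also recall (1.2) as convergent for $\gamma_n\in(-1,1)$ and $\alpha_n\in(0,2\xi)$, with no relation between the two sequences. This raises two questions. How much of this rectangle is really available, and how much of it can a viscosity method use?

Negative weights cannot simply be inserted in the full schemes of [5]. Their hypotheses require both $\liminf\beta_n>0$ and $\beta_n\to0$ for an auxiliary weight $\beta_n$, so one requirement must be dropped. If $\beta_n\to0$ is kept, then [5, (3.115)], with the nonexpansive mapping $-I$ and all other data zero, becomes $x_{n+1}=(2\gamma-1+o(1))x_n$. This is unstable for $\gamma<0$. We therefore keep the variational inequality and viscosity steps and consider
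$$\begin{aligned}u_n&=\gamma_nx_n+(1-\gamma_n)P_C(x_n-\alpha_nBx_n),\\x_{n+1}&=P_C\big(\epsilon_nf(x_n)+(I-\epsilon_nA)u_n\big),\quad x_0\in C.\end{aligned}\tag{1.4}$$
Here $A$ is a bounded linear operator with $\langle Ax,x\rangle\ge\beta\|x\|^2$, and $f:C\to H$ is Lipschitz with constant less than $\beta$. The choice $\epsilon_n=0$ gives (1.2).

Put $\gamma_*=(1-\sqrt5)/2$ and
$$\alpha^*(\gamma)=\begin{cases}\dfrac2{1-\gamma},&\gamma_*\le\gamma<0,\\[2mm]2-\dfrac2{(1+\sqrt{1+\gamma})^2},&-1<\gamma<\gamma_*.\end{cases}\tag{1.5}$$
In this paper, we prove that $\xi\alpha^*(\gamma)$ is the critical step size of both schemes for mappings of gradient type, with constant or slowly varying parameters. It exceeds the bound (1.3) for every $\gamma\in(-1,0)$. As $\gamma\to-1$, it behaves like $4\xi\sqrt{1+\gamma}$, so the ratio to (1.3) is unbounded. The examples above the threshold are quadratic. They show that the whole rectangle is not available and, by comparison with [4], that the second projection can destroy convergence.

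For general mappings satisfying (d1), we prove convergence below $\xi\alpha_\circ(\gamma)$, where
$$\alpha_\circ(\gamma)=\begin{cases}\alpha^*(\gamma),&\gamma\in(-1,-0.9975]\cup[-\tfrac12,0),\\[1mm]\dfrac{2\sqrt{3(1+\gamma)}}{1+\sqrt{3(1+\gamma)}},&\gamma\in(-0.9975,-\tfrac12).\end{cases}\tag{1.6}$$
This also exceeds (1.3) throughout, and its first line is sharp.

The convergence proof uses the multiplier technique of Zames and Falb [7], which Lessard et al. [8] applied to optimization methods. Cycles on roots of unity were used by Goujaud et al. [9] for the heavy-ball method. The feature specific to (1.2) is that both projections are onto the same set. This yields inequalities between the normals of the second projection and the values of the first, and these lead to (1.5).

## 2. Preliminaries

We use freely the standard properties of $P_C$, in particular
$$\|P_Cu-z\|^2\le\|u-z\|^2-\operatorname{dist}(u,C)^2,\quad u\in H,\ z\in C,\tag{2.1}$$
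as well as the demiclosedness principle and Opial's lemma; see [10]. Under (d1), the mapping $P_C(I-\xi B)$ is nonexpansive, and its fixed point set is $\mathrm{VI}(C,B)$.

The first lemma is the case of a linear bifunction in [5, Lemma 3.1]; see also [11].

**Lemma 2.1.** *For $x,v\in H$ and $\alpha,\alpha'>0$,*
$$\|P_C(x-\alpha'v)-P_C(x-\alpha v)\|\le\frac{|\alpha'-\alpha|}{\alpha}\|P_C(x-\alpha v)-x\|.$$

**Lemma 2.2** (see [12]). *Let $L_n\ge0$ satisfy $L_{n+1}\le(1-t_n)L_n+t_n\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$, and $\limsup\delta_n\le0$. Then $L_n\to0$.*

For a cycle of indices $\mathbf j=(j_1,\dots,j_m)$, with $j_{m+1}=j_1$, and sequences $u,v$ in $H$, put
$$[u,v]_{\mathbf j}=\sum_{l=1}^m\langle u_{j_l},v_{j_l}-v_{j_{l+1}}\rangle.$$
This sum does not change when a constant vector is added to either sequence.

**Lemma 2.3.** *We have $[u,v]_{\mathbf j}\ge0$ in each of the following cases:*

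(i) *$u_j\in N_C(v_j)$ for all $j$;*

(ii) *$u_j=\nabla\psi(x_j)$ and $v_j=x_j-u_j/L$, where $\psi:H\to\mathbb R$ is convex with $L$-Lipschitz gradient.*

*Proof.* In (i), each term is nonnegative. For (ii), sum around the cycle the standard inequality [10, Theorem 18.15]
$$\psi(x_j)\ge\psi(x_i)+\langle u_i,x_j-x_i\rangle+\frac1{2L}\|u_i-u_j\|^2.\qquad\square$$

Let $\mathbf v=(v_j)_{j\ge0}$ be a sequence in $H^3$, and let $\mathbf v^+=(v_{j+1})_{j\ge0}$. A *local form* $Q(\mathbf v)$ is a finite real linear combination of inner products of components of the $v_j$. Its *symbol* is its value at $v_j=\omega^jv$, where $|\omega|=1$, $v\in\mathbb C^3$, and $\mathbb C$ carries the inner product $\operatorname{Re}(\bar ab)$.

**Lemma 2.4.** *If the symbol of $Q$ is everywhere nonpositive, then there is a local form $V$, depending only on the coefficients of $Q$, such that $Q(\mathbf v)\le V(\mathbf v)-V(\mathbf v^+)$ for all $\mathbf v$.*

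*Proof.* The symbol is $-v^*\Pi(\omega)v$, where $\Pi$ is a matrix trigonometric polynomial with real coefficients that is positive semidefinite on the unit circle. By the matrix Fejér–Riesz theorem [13], such a polynomial factors as $\Pi=F^*F$ with a matrix polynomial $F(\omega)=\sum F_j\omega^j$. Since $\overline{\Pi(\bar\omega)}=\Pi(\omega)$, the nonnegative local form
$$Q'(\mathbf v)=\Big\|\sum(\operatorname{Re}F_j)v_j\Big\|^2+\Big\|\sum(\operatorname{Im}F_j)v_j\Big\|^2$$
has symbol $v^*\Pi v$. Thus $Q+Q'$ has symbol zero.

Shift each inner product in $Q+Q'$ until its smaller index is $0$. This changes the form by an expression $V(\mathbf v)-V(\mathbf v^+)$. The distinct inner products that remain have linearly independent symbols, so their coefficients vanish. Hence $Q+Q'=V(\mathbf v)-V(\mathbf v^+)$. $\square$

## 3. Main Results

Let $B$ satisfy (d1). We call $(\gamma,\alpha)\in(-1,0)\times(0,\infty)$ *admissible* if either

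- $\alpha<\xi\alpha_\circ(\gamma)$, or
- $B$ is of gradient type and $\alpha<\xi\alpha^*(\gamma)$.

Replacing $B$ by $\xi B$ and $\alpha$ by $\alpha/\xi$, we take $\xi=1$ in all lemmata and proofs. We write
$$\tau=-\gamma,\quad\lambda=1+\tau,\quad\sigma=1-\tau,\quad p=\sigma/\lambda,\quad r=\sqrt\sigma.$$
The conditions $\gamma\ge\gamma_*$, $\tau^2+\tau\le1$, and $r^2+r\ge1$ are equivalent.

For an admissible pair, let $\bar\alpha>\alpha$ be the bound, $\alpha_\circ(\gamma)$ or $\alpha^*(\gamma)$, that makes it admissible. Put
$$\chi=\bar\alpha/2,\qquad k=1-\chi.$$
Then $\tau\chi\le k$. Indeed, equality holds on the first branch of (1.5), while $k-\tau\chi=k(1-r-r^2)^2$ on the second. On the second branch of (1.6), $\tau\chi=\sqrt3\,r(1-r^2)k\le2k/3$. Consequently,
$$\lambda\alpha<\lambda\bar\alpha\le2.\tag{3.1}$$

Fix $z\in\mathrm{VI}(C,B)$. The *orbit* of $x_0\in C$ is given by
$$y_j=P_C(x_j-\alpha Bx_j),\qquad x_{j+1}=Tx_j:=P_C(\lambda y_j-\tau x_j).$$
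Its *residuals* are $v_j=(d_j,b_j,w_j)$, where
$$d_j=y_j-x_j,\qquad b_j=\alpha(Bx_j-Bz),\qquad w_j=y_j-\frac{x_{j+1}+\tau x_j}{\lambda}.$$
With $a_j=-d_j-b_j$, we have
$$a_j-\alpha Bz\in N_C(y_j),\qquad w_j\in N_C(x_{j+1}),\qquad x_{j+1}-x_j=\lambda(d_j-w_j).\tag{3.2}$$
In particular, every difference of two of the points $x_i,y_j$ is a linear combination of residuals.

We begin with three lemmata.

**Lemma 3.1.** *For each admissible pair there is a local form $V$, independent of $C$ and $z$, such that every orbit satisfies*
$$\|b_1-b_0\|^2+\|d_1-d_0\|^2\le V(\mathbf v)-V(\mathbf v^+).\tag{3.3}$$

*Proof.* We divide the proof into four steps. For $\omega=e^{i\phi}\ne1$, put
$$t=\cos^2(\phi/2),\qquad s=1-t,\qquad S=\sin\phi,$$
so that $S^2=4ts$. By (3.2), the symbol of a form at $(d,b,w)$ is obtained by substituting $x_j=\omega^jx$, $y_j=\omega^jy$, and $b_j=\omega^jb$, where $x,y\in\mathbb C$ are determined by
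$$d=y-x,\qquad w=y-\frac{\omega+\tau}{\lambda}x.\tag{3.4}$$

*Step 1. We construct a local form $Q$ that dominates a positive multiple of $\|b_1-b_0\|^2$ on orbits.*

Let $\mu,m,g,n_0,\kappa,\vartheta$ be real numbers, put $n_1=\tau(\kappa-2\vartheta)$, and suppose that
$$\begin{gathered}0<m<1,\quad0\le g<1,\quad m(1+2g)\le\mu,\quad0\le\vartheta\le\kappa,\\\tau\kappa\le n_0,\qquad n_0+2n_1\le\mu,\qquad n_0-2n_1+8\vartheta\le\mu.\end{gathered}\tag{3.5}$$
We allow $g>0$ only if $B$ is of gradient type.

For the cycles $(0,1)$, $(0,2)$, $(0,2,1)$, and $(0,2,4,1,3)$, the symbol of $[u,v]_{\mathbf j}$ is $4s\operatorname{Re}(\bar u\Lambda v)$, where $\Lambda$ is, respectively,
$$1,\qquad4t,\qquad2+\omega,\qquad2+\omega+2(4t-1)(2t-iS).\tag{3.6}$$
The form $Q$ is the sum of three parts.

The first part is a nonnegative combination of the four forms $[a,y]_{\mathbf j}$. It is nonnegative on orbits by Lemma 2.3(i). Its symbol is $4s\operatorname{Re}(\bar aMy)$, where $a=x-y-b$ and $M$ is the corresponding combination of (3.6).

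The second part combines the forms $[b,x-b/\bar\alpha]_{\mathbf j}$ for the first three cycles, with weights $m(1-g)$, $(\mu-m-2mg)/4$, and $mg$. By (d1) and Lemma 2.3(ii), it is at least $m(1-g)(1/\alpha-1/\bar\alpha)\|b_1-b_0\|^2$. Its symbol is $4s\operatorname{Re}(\bar bG(x-b/\bar\alpha))$, where
$$G=G_0+imgS,\qquad G_0=\mu t+ms.$$

The third part combines the nonnegative terms $\langle w_1,x_2-v\rangle$, for the following points $v\in C$.

| $v$ | weight |
|---|---|
| $y_1$ | $2\lambda(\kappa-\vartheta)$ |
| $y_3$ | $2\lambda\vartheta$ |
| $x_1$ and $x_3$, each | $n_0-\tau\kappa$ |
| $x_0$ | $(\mu-n_0-2n_1)/4$ |
| $x_4$ | $(\mu-n_0+2n_1-8\vartheta)/4$ |

By (3.4), the symbol of $\lambda\langle w_1,x_2-y_{j+1}\rangle$ is
$$\operatorname{Re}\big(\bar w\omega(\lambda-\omega^j-\tau\omega^{j-1})x\big)-\lambda\cos(j\phi)|w|^2.$$
Adding the six terms gives the symbol $4s\{\operatorname{Re}(\bar w\omega Nx)-q|w|^2\}$, where
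$$N=\mu t+n_0s+in_1S,\qquad q=\frac\lambda2\Big(\frac\kappa s-8\vartheta t\Big).$$

The maximum over $b$ of the symbol of $Q$ is $-4s\mathcal H$, where
$$\begin{aligned}\mathcal H={}&(\operatorname{Re}M)|y|^2-k\operatorname{Re}(\bar xMy)-\operatorname{Re}(\bar w\omega Nx)+q|w|^2\\&-\frac\chi2G_0|x|^2-\frac{\chi}{2G_0}|My-imgSx|^2.\end{aligned}\tag{3.7}$$
We shall choose the parameters so that $\mathcal H\ge0$.

*Step 2. We bound $\mathcal H$ by four squares when $M=\mu t+s+i\nu S$ with $\nu$ real.*

Put
$$J=\frac{\mu(1-m)^2}{4m},\qquad E=J-(\nu-mg)^2.$$
If $g=0$, assume $E\ge0$ and put $\Theta=0$. If $g>0$, assume $E>0$ and put $\Theta=4mg^2J/E$. We claim that
$$\frac{|My-imgSx|^2}{G_0}\le\Big(\mu t+\frac sm\Big)|y|^2-2gS\operatorname{Im}(\bar xy)+\Theta t|d|^2.\tag{3.8}$$
Indeed, $G_0$ times the right side minus the left side equals
$$4tsE|y|^2+t(\Theta G_0-4m^2g^2s)|d|^2+2\operatorname{Re}(Z\bar yd),\tag{3.9}$$
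where $Z=igS\{\mu(1-m)t+im(\nu-mg)S\}$. The first two coefficients are nonnegative, and their product is $|Z|^2$. This proves (3.8).

Expanding (3.4) gives the identities
$$\begin{aligned}2\operatorname{Re}(\bar xy)&=|x|^2+|y|^2-|d|^2,\\2S\operatorname{Im}(\bar xy)&=2s(|y|^2+p|x|^2)+(\lambda t-\sigma s)|d|^2-\lambda|w|^2,\\2\operatorname{Re}(\bar w\omega x)&=|y|^2-|x|^2+\tau|d|^2-\lambda|w|^2,\\2S\operatorname{Im}(\bar w\omega x)&=2s(|y|^2+p|x|^2)-(\lambda t+\sigma s)|d|^2+\lambda(t-s)|w|^2.\end{aligned}\tag{3.10}$$
Let $\ell=k\nu+\chi g$ and $\Sigma=\ell+n_1$. Substituting (3.8) and (3.10) in (3.7), and using $\kappa/s\ge\kappa$, we obtain
$$\begin{aligned}2\mathcal H\ge{}&sc_1|x|^2+sc_2|y|^2+(sc_3+tD)|d|^2\\&+\lambda\{c_4+t(\mu-n_0+2n_1-8\vartheta)\}|w|^2,\end{aligned}\tag{3.11}$$
where
$$\begin{gathered}c_1=n_0-k+2p\Sigma-\chi m,\qquad c_2=2-k-n_0+2\Sigma-\chi/m,\\c_3=k-\tau n_0-\sigma\Sigma,\qquad c_4=\kappa+n_0-\Sigma,\\D=(k-\tau)\mu+\lambda(\ell-n_1)-\chi\Theta.\end{gathered}$$

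*Step 3. We choose the parameters.*

In Cases 1–4 we take $0\le\nu\le1$ and $\mu=1+2\nu$. Then $M=(1-\nu)+\nu(2+\omega)$ is allowed in Step 1 and has the form required in Step 2. It suffices to check (3.5), the condition on $E$, and $c_1,c_2,c_3,c_4,D\ge0$.

*Case 1: $\tau\le1/2$.* Here $k=\tau/\lambda$ and $\chi=1/\lambda$. For these values of $k$ and $\chi$, the choice
$$m=n_0=p,\qquad\Sigma=\frac{\tau^2}{\lambda\sigma}\tag{3.12}$$
gives
$$c_1=c_2=c_3=0,\qquad c_4=\kappa-\frac{2\tau-1}{\lambda\sigma},\qquad J=\frac{\mu\tau^2}{\lambda\sigma}.$$
Take $\nu=\tau/\sigma$ and $g=\kappa=\vartheta=0$. Then $\Sigma$ has the value in (3.12), conditions (3.5) hold, $c_4\ge0$, and $E=D=0$.

*Case 2: $B$ is of gradient type, $\tau>1/2$, $\tau^2+\tau\le1$, and $\bar\alpha=\alpha^*(\gamma)$.* Again $k=\tau/\lambda$ and $\chi=1/\lambda$. Take $m=n_0=p$, $\nu=1$, $g=2(2\tau-1)$, $\kappa=k$, and $\vartheta=(k-n_1/\tau)/2$, where
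$$n_1=-\frac{2\tau-1}{\lambda}\Big(2-\frac\tau\sigma\Big).$$
Then (3.12) holds. Since $1<\tau/\sigma<2$, we have $0\le-n_1\le(2\tau-1)/\lambda\le\tau k$. Hence $0\le\vartheta\le\kappa$ and
$$n_0-2n_1+8\vartheta\le p+4k+\frac{2\tau-1}{\lambda}\Big(2+\frac4\tau\Big)=3-\frac{4(1-\tau-\tau^2)}{\lambda\tau}\le3.$$
Both $\tau\kappa\le n_0$ and $c_4\ge0$ are equivalent to $\tau^2+\tau\le1$. The rest of (3.5) is immediate.

Finally, $E\ge J-1=(4\tau^2-1)/(\lambda\sigma)>0$. Using $\tau\le\lambda\sigma$ and $\sigma\tau^2\le4/27$, we get
$$\frac{D}{2\tau-1}\ge4-\frac{2\tau}{\lambda\sigma}-\frac{48\sigma\tau^2}{\lambda^2(2\tau+1)}\ge2-\frac{128}{81}>0.$$

*Case 3: $B$ is of gradient type, $r^2+r<1$, and $\bar\alpha=\alpha^*(\gamma)$.* Here $k=(1+r)^{-2}$ and $\chi=kr(2+r)$. For these values, the choice
$$m=\frac r{2+r},\qquad n_0=k\tau,\qquad\kappa=k,\qquad\Sigma=k\lambda\tag{3.13}$$
gives $\chi m=k\sigma$ and $\chi/m=2+k\lambda$. Therefore $c_1=c_2=c_3=c_4=0$. Also, $J=\mu k/\chi$.

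Take $\nu=1$, $g=\tau$, and $\vartheta=\chi/2\le k$. Then $\Sigma=k\lambda$, and (3.5) holds because
$$3-(n_0-2n_1+8\vartheta)=2k(1-r-r^2)(2-r-r^2)>0.$$
Moreover, $E\ge J-1>0$ and
$$\frac J{J-1}=\frac3{(1-r)(3+r)}\le\frac1{1-r}.$$
Thus $\chi\Theta\le4k\sigma\tau(1+r)$, and
$$D=k\sigma(4+\tau)+\chi\tau(2\tau-1)-\chi\Theta\ge k\sigma(1-4r+3r^2+4r^3).$$
The last polynomial is positive for $r\le1/4$. For $r>1/4$, it is positive because it equals $(1-2r)^2+r^2(4r-1)$.

*Case 4: $\bar\alpha$ is given by the second line of (1.6).* Here $\tau>1/2$ and $\chi=\sqrt3\,rk$. Take $\nu=1$, $g=\vartheta=0$, and
$$\kappa=\frac{\max\{0,3k-2\}}\lambda\le k,\qquad n_0=k-\sigma\kappa,\qquad m=\frac{\chi}{2+\lambda\kappa}.$$
Then (3.5) holds and $c_2=c_3=c_4=0$. By (3.1), $m\le\chi/2\le1/3$, so $E\ge0$. Further,
$$c_1=p(2k-\sigma\kappa)-\frac{3k^2\sigma}{2+\lambda\kappa}\ge k\sigma-k\sigma=0.$$
If $\kappa>0$, then $k>2/3$ and $D=(4-2\tau)k-\tau>0$. If $\kappa=0$, then $D=(4-2\tau)k-3\tau\chi\ge0$, since $\tau\chi\le2k/3$.

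*Case 5: $r\le1/20$ and $\bar\alpha=\alpha^*(\gamma)$.* Here $k\ge0.9$ and $\tau\ge0.99$. Use (3.13) with $\mu=4$, $\nu=7/6$, $g=0$, and $\vartheta=k/(12\tau)$. Then $\Sigma=k\lambda$, and (3.5) holds with $n_0-2n_1+8\vartheta<0.02$.

Since $\nu>1$, we need a different $M$. Combining the last two entries of (3.6) with weights $11/12$ and $1/12$ gives
$$M=M_1-\tfrac23t(2s+iS),\qquad M_1=\mu t+s+i\nu S.$$
Comparing real and imaginary parts, we see that $|M|\le|M_1|$. Hence, by (3.10), replacing $M_1$ by $M$ increases $2\mathcal H$ by at least
$$t\Big\{\frac{8k\tau}{3\lambda}s|x|^2-\frac83s|y|^2+\frac{2k\lambda}3(|w|^2-|d|^2)\Big\}.$$

In (3.11) for $M_1$, we may retain the term $4\chi tsE|y|^2/G_0$ coming from (3.9). It absorbs the negative multiple of $|y|^2$ above, because $G_0\le4$ and $\chi E=4k-49\chi/36>8/3$. The total coefficient of $t|d|^2$ is
$$4(k-\tau)+k\lambda\sigma-\frac{k\lambda}3\ge\frac{10k}3-4\ge-1,$$
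and that of $t|w|^2$ is at least $\lambda(3.98+2k/3)>8$. Consequently,
$$2\mathcal H\ge t\Big\{\frac{8k\tau}{3\lambda}s|x|^2+8|w|^2-|d|^2\Big\}.$$
By (3.4), $|d|\le|w|+2\sqrt s\,|x|/\lambda$, and so $|d|^2\le8|w|^2+32s|x|^2/(7\lambda^2)$. Since $k\tau\lambda>12/7$, we conclude that $\mathcal H\ge0$.

*Step 4. We prove (3.3).*

The five cases cover all admissible pairs. In each case, the symbol of $Q$ is nonpositive for $\omega\ne1$, and hence for all $\omega$ by continuity. Lemma 2.4 and Step 1 give a local form $V_1$ such that
$$\|b_1-b_0\|^2\le V_1(\mathbf v)-V_1(\mathbf v^+).$$

Put $X_j=x_{j+1}-x_j$, $\hat b=b_1-b_0$, and $\hat d=d_1-d_0$. The monotonicity of $N_C$ and of $B$ gives $\langle\hat d+\hat b,X_0+\hat d\rangle\le0$ and $\langle\hat b,X_0\rangle\ge0$. Hence
$$\|X_1\|^2\le\|X_0+\lambda\hat d\|^2\le\|X_0\|^2-\lambda\sigma\|\hat d\|^2+2\lambda\|\hat b\|\|\hat d\|.$$
It follows that
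$$\frac{\lambda\sigma}2\|\hat d\|^2\le\|X_0\|^2-\|X_1\|^2+\frac{2\lambda}\sigma\|\hat b\|^2.$$
Since $\|X_0\|^2$ is a local form, a positive combination of it and $V_1$ satisfies (3.3). $\square$

Define
$$\rho(x)=\|x-P_C(x-Bx)\|+\|Bx-Bz\|,\quad x\in C.$$
Below, $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $x$, $h$, or $n$.

**Lemma 3.2.** *Let $(\gamma,\alpha)$ be admissible. There are a neighborhood $U\subset\mathbb R^2$ of this pair and a function $W$ on $C$ with $0\le W\le K\rho^2$ such that the following holds. For all $(\gamma',\alpha')\in U$, $x\in C$, and $h\in H$, the point*
$$x'=P_C\big(\gamma'x+(1-\gamma')P_C(x-\alpha'Bx)+h\big)$$
*satisfies*
$$\|x'-z\|^2+W(x')\le\|x-z\|^2+W(x)-c\rho(x)^2+2\langle h,x-z\rangle+K\|h\|^2.\tag{3.14}$$

*Proof.* Consider the orbit of $x_0=x$ for the pair $(\gamma,\alpha)$. By Lemma 2.1, $\|d_0\|+\|b_0\|$ is comparable to $\rho(x)$. Also, $\|w_0\|\le\|d_0\|$ and $\|Tx-x\|\le\lambda\|d_0\|$. Each residual is a Lipschitz function of $x$, so for each fixed $j$ we have $\|v_j\|\le K\rho(x)$.

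Put
$$\begin{gathered}\lambda'=1-\gamma',\qquad y'=P_C(x-\alpha'Bx),\qquad d'=y'-x,\\b'=\alpha'(Bx-Bz),\qquad a'=-d'-b',\qquad u'=x+\lambda'd'.\end{gathered}$$
The vectors $a'/\alpha'-Bz$, $a_1/\alpha-Bz$, and $-Bz$ are normal to $C$ at $y'$, $y_1$, and $z$. Lemma 2.3(i) therefore gives
$$\langle a',y'-z\rangle\ge0,\qquad\langle a',y'-z\rangle+\frac{\alpha'}\alpha\langle a_1,y_1-y'\rangle\ge0.$$
Combine these with weights $1/\lambda$ and $\tau/\lambda$, and use $\langle b',x-z\rangle\ge\|b'\|^2/\alpha'$. We obtain
$$\|u'-z\|^2-\operatorname{dist}(u',C)^2\le\|x-z\|^2+\Phi',\tag{3.15}$$
where
$$\Phi'=2\lambda'\Big\{\langle a',d'\rangle-\frac{\|b'\|^2}{\alpha'}+\frac{\tau\alpha'}{\lambda\alpha}\langle a_1,y_1-y'\rangle\Big\}+\lambda'^2\|d'\|^2-\operatorname{dist}(u',C)^2.$$
Let $\Phi$ be the value of $\Phi'$ at $(\gamma,\alpha)$, and let $\Delta=|\gamma'-\gamma|+|\alpha'-\alpha|$. For small $\Delta$, Lemma 2.1 gives
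$$|\Phi'-\Phi|\le K\Delta\rho(x)^2,\qquad\|x'-Tx\|\le K\Delta\rho(x)+\|h\|.\tag{3.16}$$

We have $\operatorname{dist}(x+\lambda d_0,C)=\lambda\|w_0\|$ and $y_1-y_0=\lambda(d_0-w_0)+d_1-d_0$. If we replace $(d_1,b_1)$ by $(d_0,b_0)$, then $\Phi$ becomes
$$-\lambda\Big(\frac2\alpha-\lambda\Big)\|b_0\|^2-\lambda^2\|a_0\|^2-\lambda^2\|w_0\|^2-2\lambda\tau\langle a_0,w_0\rangle.$$
This form is negative definite, by (3.1) and $\tau<\lambda$. Young's inequality and Lemma 3.1 now yield
$$\Phi+c\rho(x)^2\le K\big(\|b_1-b_0\|^2+\|d_1-d_0\|^2\big)\le W(x)-W(Tx),\tag{3.17}$$
where $W(x)$ is a fixed positive multiple of $V$, evaluated on the orbit of $x$. In particular, $W(Tx)\le W(x)$. By the first paragraph of the proof,
$$|W(x)|\le K\rho(x)^2,\qquad|W(\tilde x)-W(x)|\le K\|\tilde x-x\|\big(\rho(x)+\|\tilde x-x\|\big).\tag{3.18}$$

From (2.1) and (3.15),
$$\|x'-z\|^2\le\|x-z\|^2+\Phi'+2\langle h,x-z\rangle+K\|h\|\big(\rho(x)+\|h\|\big).$$
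Together with (3.16)–(3.18) and $\rho(Tx)\le K\rho(x)$, this proves (3.14) when $\Delta$ is small enough.

It remains to prove $W\ge0$. If $C$ is bounded, then so is $W$, and (3.14) with $h=0$ and $\Delta=0$ gives $\rho(T^nx)\to0$. Thus $W(T^nx)$ decreases to $0$, and $W(x)\ge0$.

In general, $W(x)$ involves only $z$ and finitely many of the points $x_j,y_j$. Intersect $C$ with a closed ball containing them. These points are unchanged, and $z$ remains a solution. Since $V$ and the constants in (3.17) do not depend on $C$, the bounded case applies. $\square$

The next lemma turns planar configurations into cycles that persist under perturbation. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3.3.** *Let $\gamma\in(-1,0)$, $\alpha>0$, $\eta\in\mathbb C$, and $\omega=e^{2\pi i/l}$ with $l\in\{2,3\}$. Let $R$ be a real-linear isometry of $\mathbb C$ that commutes with multiplication by $\omega$. Put*
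$$a=1-\frac\alpha2+\frac\alpha2R(1)-\eta,\qquad v=\lambda\eta-\tau-\omega.$$
*Suppose that*
$$\begin{gathered}\langle a,\eta\omega^j-\eta\rangle<0\quad(\omega^j\ne1),\\\langle v,\omega^j-\omega\rangle<0\quad(\omega^j\ne\omega),\qquad\langle v,\eta\omega^j-\omega\rangle<0\quad(\text{all }j).\end{gathered}\tag{3.19}$$
*For $\delta>0$, let $C\subset\mathbb C\times\mathbb R$ be the convex hull of the points $X_j=(\omega^j,\delta)$ and $Y_j=(\eta\omega^j,0)$, and define*
$$B(\zeta,t)=\big(\tfrac12(\zeta-R\zeta),\,\delta^{-2}\big).$$
*Then $B$ is $1$-inverse-strongly monotone and $\mathrm{VI}(C,B)\ne\emptyset$. For small $\delta$ and any given $A$ and $f$, scheme (1.4) with $x_0=X_0$ produces $x_n=X_n$ for all $n$, provided that $\sup_n(|\gamma_n-\gamma|+|\alpha_n-\alpha|+|\epsilon_n|)$ is small enough.*

*Proof.* The mapping $I-2B$ is an isometry, which gives (d1). Solvability follows from the compactness of $C$. We have
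$$X_0-\alpha BX_0-Y_0=(a,\delta-\alpha\delta^{-2}),\qquad\lambda Y_0-\tau X_0-X_1=(v,-\lambda\delta).$$

By (3.19), the first vector has negative inner product with each nonzero $Y_j-Y_0$. Its inner product with $X_j-Y_0$ is $O(1)-\alpha/\delta$.

The second vector has negative inner product with each nonzero $X_j-X_1$. Its inner product with $Y_j-X_1$ is $\langle v,\eta\omega^j-\omega\rangle+\lambda\delta^2$.

For small $\delta$, all these products are negative. Hence $P_C$ equals $Y_0$ near $X_0-\alpha BX_0$ and equals $X_1$ near $\lambda Y_0-\tau X_0$. Rotation by $\omega$ gives the same statement for every index, and the conclusion follows by induction. $\square$

We now prove the convergence theorem.

**Theorem 3.4.** *Let $B:C\to H$ be $\xi$-inverse-strongly monotone, with $\Omega:=\mathrm{VI}(C,B)\ne\emptyset$. Assume that*

(C1) *the pairs $(\gamma_n,\alpha_n)$ lie in a compact set of admissible pairs;*

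(C2) *$|\gamma_{n+1}-\gamma_n|+|\alpha_{n+1}-\alpha_n|\to0$.*

*Then the following hold.*

(i) *The sequence generated by (1.2) converges weakly to a point of $\Omega$.*

(ii) *If $\epsilon_n>0$, $\epsilon_n\to0$, and $\sum\epsilon_n=\infty$, then the sequence generated by (1.4) converges strongly to the unique $z\in\Omega$ such that*
$$\langle f(z)-Az,x-z\rangle\le0,\quad\forall x\in\Omega.\tag{3.20}$$

*Proof.* We proceed in three steps.

*Step 1. We obtain one inequality for both schemes.*

Fix $z\in\Omega$. Cover the compact set in (C1) by finitely many open neighborhoods $U_i$ from Lemma 3.2, with functions $W_i$. Let $\{\pi_i\}$ be a continuous partition of unity on that set, subordinate to this cover. Put
$$\begin{gathered}L_n=\|x_n-z\|^2+\sum_i\pi_i(\gamma_n,\alpha_n)W_i(x_n),\\\rho_n=\rho(x_n),\qquad h_n=\epsilon_n(f(x_n)-Au_n).\end{gathered}$$
Then $0\le L_n-\|x_n-z\|^2\le K\rho_n^2$.

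Average (3.14) with the weights $\pi_i(\gamma_n,\alpha_n)$. By (C2), changing the weights on the left to $\pi_i(\gamma_{n+1},\alpha_{n+1})$ costs $o(1)\rho_{n+1}^2$. Since $\rho_{n+1}\le K(\rho_n+\|h_n\|)$, we have for all large $n$
$$L_{n+1}\le L_n-c\rho_n^2+2\langle h_n,x_n-z\rangle+K\|h_n\|^2.\tag{3.21}$$

*Step 2. We prove (i).*

Here $h_n=0$, so $L_n$ converges and $\rho_n\to0$. Thus $\|x_n-z\|$ converges for every $z\in\Omega$. By demiclosedness, every weak cluster point lies in $\Omega$. Opial's lemma gives weak convergence.

*Step 3. We prove (ii).*

The mapping $F=A-f$ is Lipschitz and strongly monotone, with some modulus $\beta_0>0$. Since $\Omega$ is closed and convex, (3.20) has a unique solution. Take it as $z$.

We have $h_n=-\epsilon_n(Fx_n+A(u_n-x_n))$, together with $\|u_n-x_n\|\le K\rho_n$ and $\rho_n\le K\|x_n-z\|$. Hence $\|h_n\|^2\le K\epsilon_n^2(1+\|x_n-z\|^2)$ and
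$$\langle h_n,x_n-z\rangle\le-\beta_0\epsilon_n\|x_n-z\|^2-\epsilon_n\langle Fz,x_n-z\rangle+K\epsilon_n\rho_n\|x_n-z\|.$$
Insert these bounds in (3.21). By Young's inequality and $\epsilon_n\to0$, for all large $n$,
$$\begin{gathered}L_{n+1}\le(1-\beta_0\epsilon_n)L_n+\epsilon_n\delta_n,\\\delta_n=K\epsilon_n-2\langle Fz,x_n-z\rangle-c\rho_n^2/\epsilon_n.\end{gathered}$$
Since $\delta_n\le K+\beta_0L_n/2$, the sequence $\{L_n\}$ is bounded, and so is $\{x_n\}$.

Suppose that $\limsup\delta_n>0$. Along a subsequence on which $\delta_n$ is bounded below by a positive constant, we have $\rho_n\to0$. A further subsequence of $\{x_n\}$ therefore converges weakly to some $\hat x\in\Omega$. On it, $\limsup\delta_n\le-2\langle Fz,\hat x-z\rangle\le0$, a contradiction. Lemma 2.2 gives $L_n\to0$, and hence $x_n\to z$. $\square$

The following examples show how far the step sizes can be increased.

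**Theorem 3.5.** *Let $\gamma\in(-1,0)$.*

(i) *For every $\alpha>\xi\alpha^*(\gamma)$, there are a polytope $C\subset\mathbb R^3$ with four vertices and a convex quadratic $\psi$ with $1/\xi$-Lipschitz gradient $B$ such that (1.2), with constant parameters $(\gamma,\alpha)$, has an orbit of period two.*

(ii) *If $\gamma<-1/2$, then there are $\alpha\in(0,2\xi/(1-\gamma))$, a polytope $C\subset\mathbb R^3$, and an affine $\xi$-inverse-strongly monotone mapping $B$ for which (1.2) has an orbit of period three.*

*In both cases, (1.4) follows the same orbit whenever $\sup_n\epsilon_n$ is sufficiently small.*

*Proof.* We verify (3.19) in each case.

(i) Take $\omega=-1$. Let $\varrho_0=p$ if $\gamma\ge\gamma_*$, and let $\varrho_0=r/(2+r)$ otherwise. In both cases $p\le\varrho_0<\sqrt p$, so there is an angle $\theta$ with
$$\cos\theta=\frac{\varrho_0^2+p}{(1+p)\varrho_0}.$$
The value of $1+\cos\theta$ is $2$ in the first case and $2(1+r)^2/(2+r)$ in the second. Consequently,
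$$1-\varrho_0=\big(1-\tfrac12\alpha^*(\gamma)\big)(1+\cos\theta).\tag{3.22}$$

Put $R\zeta=-e^{i\theta}\bar\zeta$ and $\eta=-\varrho e^{i\theta}$, with $\varrho$ slightly larger than $\varrho_0$. Since $\alpha>\alpha^*(\gamma)$, (3.22) gives
$$\langle a,\eta\rangle=\varrho\big\{1-\varrho-(1-\alpha/2)(1+\cos\theta)\big\}>0.$$
This is the first condition in (3.19).

Next, $v=\lambda(\eta+p)$ and
$$\langle\eta+p,\eta+1\rangle=(\varrho-\varrho_0)(\varrho-p/\varrho_0)<0.$$
Thus $\langle v,\eta+1\rangle<0$, and $\eta$ lies in the open disk with diameter $[-1,-p]$. In particular, $\langle v,1\rangle<0$. It follows that
$$\langle v,1-\eta\rangle=(1+p)\langle v,1\rangle-\lambda|\eta+p|^2<0.$$
These are the remaining conditions. Since $R$ is a reflection, $(I-R)/2$ is an orthogonal projection. Hence the mapping $B$ of Lemma 3.3 is the gradient of a convex quadratic.

(ii) Take $\omega=e^{2\pi i/3}$ and $R\zeta=e^{i\theta}\zeta$. The first condition in (3.19) says that the angle between $a$ and $\eta$ is less than $\pi/3$.

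First let $\alpha=2/\lambda$ and $\eta=(\tau+\omega)/\lambda$. Then $|\eta|<1$, and $\arg\eta\in(\pi/3,\pi/2)$ because $1/2<\tau<1$. The argument of $a=(e^{i\theta}-\omega)/\lambda$ tends to $\pi/6$ as $\theta\uparrow2\pi/3$. We may therefore fix $\theta$ so that the first condition holds.

This condition persists if we decrease $\alpha$ slightly and replace $\eta$ by $(\tau+(1+\varepsilon)\omega)/\lambda$, with small $\varepsilon>0$. Now $v=\varepsilon\omega$ and $|\eta|<1$, so the other two conditions hold as well. $\square$

Theorems 3.4 and 3.5 have the following consequences.

**Corollary 3.6.** *Fix $\gamma\in(-1,0)$. For a class of mappings, call the critical step size the supremum of all $a>0$ such that (1.2) converges weakly for every constant $\alpha\in(0,a)$, every solvable problem in the class, and every starting point.*

(i) *For mappings of gradient type, the critical step size is $\xi\alpha^*(\gamma)$.*

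(ii) *For $\xi$-inverse-strongly monotone mappings, it lies in $[\xi\alpha_\circ(\gamma),\xi\alpha^*(\gamma)]$. It equals $\xi\alpha^*(\gamma)$ if $\gamma\ge-1/2$ or $\gamma\le-0.9975$, and it is strictly smaller if $\gamma_*\le\gamma<-1/2$.*

**Corollary 3.7.** *Let $\psi:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and suppose that $\psi$ attains its minimum on $C$. If $1<\lambda<2\sqrt2-1$, then the iteration*
$$x_{n+1}=P_C\Big(x_n+\lambda\big(P_C(x_n-\tfrac1L\nabla\psi(x_n))-x_n\big)\Big),\quad x_0\in C,$$
*converges weakly to a minimizer. For each $\lambda\in(2\sqrt2-1,2)$, it can cycle for a convex quadratic in $\mathbb R^3$.*

*Proof.* The number $\alpha^*(1-\lambda)-1$ has the same sign as $2\sqrt2-1-\lambda$. $\square$

For this step size, (1.3) allows only $\lambda<3/2$.

*Remark 3.8.* Three questions remain. We have not treated the boundary $\alpha=\xi\alpha^*(\gamma)$. For general inverse-strongly monotone mappings and $-0.9975<\gamma<-1/2$, we have bounded the critical step size but not determined it. Finally, the theorem of [1] allows arbitrarily varying parameters within its smaller range, and we have not decided whether (C2) can be removed from Theorem 3.4.
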